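# Minimax Risk Curves for Locating a Convex Body

Claude

*Autonomous unpublished manuscript*

## Abstract

In location estimation, a density $f$ on $\mathbb R^d$ is known up to a shift, and the shift must be estimated from $n$ i.i.d. samples. Exactly minimax estimators are known for every $n$. How can their error depend on $n$? If $f$ has a finite second moment and $R_n$ is the minimax mean squared error, then $nR_n$ is known to be non-increasing. We show that, when the dimension is unrestricted, this is the only constraint, even for uniform distributions on convex bodies. Every finite, positive, non-increasing sequence is approximated arbitrarily well by $(nR_n)$ for some convex body.

In particular, for every $k$ there is a convex body for which the sample mean is nearly optimal with $k$ samples, while one more sample reduces the optimal error by an arbitrarily large factor. In dimension $d$, a third sample can be worth a factor $\exp(\Omega(\sqrt{\log d}))$. We also prove that such jumps require high dimension, for every log-concave density.

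## 1 Introduction

Let $f$ be a known density on $\mathbb R^d$ with a finite second moment. We observe $x_i=\mu+\xi_i$ for $i=1,\dots,n$, where the $\xi_i$ are i.i.d. from $f$ and $\mu$ is unknown. Two standard measures of the difficulty of estimating $\mu$ are the minimax risk and the minimax failure probability,

$$R_n(f)=\inf_{\hat\mu}\sup_\mu \mathbb E\|\hat\mu-\mu\|^2,\qquad \delta_n(f,\epsilon)=\inf_{\hat\mu}\sup_\mu \Pr(\|\hat\mu-\mu\|>\epsilon),$$

where the norm is Euclidean and estimators may be randomized. The sample mean, after subtracting the mean of $f$, has risk $R_1(f)/n$.

For fixed $f$ and $n\to\infty$, the Fisher information determines the limit of $nR_n$ [PS74]. The convergence can be arbitrarily slow, which has motivated a finite-sample theory [GLPV22; GLP23]. Gupta, Lee, Price and Valiant [GLPV23] construct point and interval estimators on the real line that are minimax at every sample size. Their results identify the best estimator, but do not say how its error behaves as $n$ varies.

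One expects irregular behavior if $f$ has narrow spikes or rapid oscillations. Log-concavity excludes these features, and on the line it leads to a regular theory. For symmetric log-concave $f$, $\delta\le1/3$ and $n\gtrsim\log(1/\delta)$, the optimal error is the two-point testing rate up to universal constants [WG26]. That rate changes by a bounded factor when $n$ doubles. Log-concave distributions also satisfy strong dimension-free inequalities [BKL26], so it is natural to hope for similar regularity in $\mathbb R^d$.

We show that this hope fails, and we determine which risk curves can be approximated.

An informal example shows the mechanism. Suppose the noise consists of many standard Gaussian coordinates $w_1,\dots,w_B$ and one further coordinate close to $(2B)^{-1/2}\sum_l(w_l^2-1)$. Take two samples, with noises $w$ and $w'$. We see each $w_l-w'_l$, and we have

$$2(w_l^2+w_l'^2)=(w_l-w_l')^2+(w_l+w_l')^2 .$$

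So we can remove half of the variance of the sample mean in the further coordinate. This coordinate is itself nearly Gaussian, so we can take many copies of the whole construction and repeat. The fraction $r$ of the variance that remains evolves as $r\mapsto r-r^2/2$, and tends to zero. Our proofs show that such a hierarchy can be made log-concave, and that the sample size at which $r$ collapses can be placed anywhere.

### 1.1 Our results and techniques

For a convex body $K$, we write $R_n(K)$ and $\delta_n(K,\epsilon)$ for the quantities associated with the uniform distribution on $K$.

**All possible risk curves** Kagan, Yu, Barron and Madiman [KYBM13] proved that $nR_n(f)$ is non-increasing. Our main result is a converse that holds already for convex bodies.

**Theorem 1.1.** *Let $a_1\ge a_2\ge\dots\ge a_N>0$ and $\eta>0$. There are a dimension $d$ and a convex body $K\subset\mathbb R^d$ such that, for every $n\le N$,*

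$$|nR_n(K)-a_n|\le\eta\qquad\text{and}\qquad \sup_{\epsilon>0}\Big|\delta_n(K,\epsilon)-\Pr\big(|\mathcal N(0,a_n/n)|>\epsilon\big)\Big|\le\eta .$$

*Consequently, the closure of the set of vectors $(nR_n)_{n\le N}$ is the same for convex bodies of all dimensions as for all densities with a finite second moment. It is the cone of non-negative, non-increasing sequences.*

**Sample thresholds** The extreme rays of this cone are step sequences. For steps after the second sample, we also bound the dimension.

**Theorem 1.2.** *Let $2\le k<k'\le 2k$ be integers, let $g=(k'-k)/k$, and let $\eta\in(0,\frac12)$. There is a convex body $K$ of dimension at most $k^{O(g^{-2}\log^2(2/(g\eta)))}$, with $R_1(K)=1$, such that*

$$nR_n(K)\ge1-\eta\ \text{ for all } n\le k,\qquad nR_n(K)\le\eta\ \text{ for all } n\ge k' .$$

Three cases are worth noting.

- With $k'=k+1$, no estimator noticeably improves on the sample mean from $k$ samples, while $k+1$ samples almost determine $\mu$.
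- With $k'=2k$ and $\eta$ fixed, the dimension is polynomial in $k$.
- With $k=2$ and $k'=3$, we get $R_3\le e^{-\Omega(\sqrt{\log d})}R_2$ in dimension at most $d$, for every large $d$.

These theorems limit what a finite-sample theory can achieve. Consider any formula whose value changes by a bounded factor between $n$ and $n+1$, such as the two-point rate or the smoothed Fisher information rate at a fixed smoothing radius. No such formula gives the minimax risk of all convex bodies up to a dimension-free constant, even if we require $n$ to exceed any given constant.

Our bodies are not required to be centrally symmetric. They are long in one direction, so that a single coordinate dominates the loss. After a linear change of variables, the same examples describe the estimation of one linear functional of $\mu$ for an isotropic body.

**High dimension is necessary** In a fixed dimension, log-concavity does limit the jumps.

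**Theorem 1.3.** *For every log-concave density $f$ on $\mathbb R^d$, every $n\ge1$ and every $\epsilon>0$,*

$$R_n(f)\ge\frac{R_1(f)}{(48dn)^2}\qquad\text{and}\qquad \delta_n(f,\epsilon)-\delta_{n+1}(f,\epsilon)\le\sqrt{\frac{d\log(e(n+1))}{2n}} .$$

Thus the largest ratio $R_2/R_3$ for convex bodies of dimension at most $d$ lies between $e^{\Omega(\sqrt{\log d})}$ and $O(d^2)$. We leave this gap open.

**Techniques** Our noise vector lists the values, each slightly perturbed, at all nodes of a wide tree-shaped network with Gaussian inputs and cosine activations. There are three steps.

First, the distribution is log-concave, although it concentrates near a highly nonlinear graph. The Hessians of a wide network are small in operator norm, so the curvature of the Gaussian inputs absorbs them when the perturbations are Laplace (Section 3.1).

Second, a conditional central limit theorem reduces the minimax risk to a scalar recursion $r\mapsto\psi(r)$ along the levels of the tree (Section 3.2). Because the approximation is in total variation, it gives both the upper and the lower bounds.

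Third, the slope of $\psi$ at zero is $m/n$, where the frequency of the cosine can set $m$ to any value above $2$. The recursion tends to zero if $n>m$, and stays away from zero if $n<m$. This produces thresholds, which we combine and lift to convex bodies (Section 4).

## 2 Related work

The best equivariant estimator under squared loss is due to Pitman [Pit39], and the minimaxity of best equivariant estimators is classical [GS51; Kie57]. Gupta et al. [GLPV23] treat failure probability and interval width on the line. Finite-sample guarantees in terms of smoothed Fisher information appear in [GLPV22] and, in higher dimensions, in [GLP23].

The closest work on the sequence $R_n$ is [KYBM13], whose monotonicity theorem we show to be the only constraint. The closest negative result is by Compton and Valiant [CV25]. They show that the two-point rate is nearly attainable for known unimodal densities on the line, and unattainable for certain symmetric densities with many holes in their support. Wang and Gao [WG26] study symmetric log-concave densities on the line, including adaptation to an unknown shape.

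Sharp sample thresholds are familiar from secret sharing [Sha79] and sparse regression [RXZ19]. In those settings the parameter is discrete. Here the parameter space is $\mathbb R^d$ and every likelihood function is log-concave.

Several of our tools are borrowed. Correlation recursions for wide networks, with a transition governed by a slope, appear in [PLR+16]. The small Hessian norm of wide networks is emphasized in [LZB20]. Approximating a log-concave density by a marginal of a convex body is standard [AKM04], although we must also show that the added coordinates reveal almost no information. The entropy bound in Section 5 is an analogue of Schneider's inequality [Sch70]; see [ERS27] for sharp entropic inequalities of this type.

## 3 Log-concave distributions with a computable risk

This section constructs log-concave distributions whose risk follows an explicit recursion. Section 3.1 gives the construction and proves log-concavity. Section 3.2 derives the recursion.

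Write $\bar\xi$ for the average of $\xi_1,\dots,\xi_n$, and $D_n=(\xi_i-\xi_1)_{2\le i\le n}$ for the differences, which the estimator observes. For $u\in\mathbb R^d$, let

$$V_n(f,u)=\mathbb E\operatorname{Var}(\langle u,\bar\xi\rangle\mid D_n).$$

We use the following known results.

**Fact 3.1** ([GS51; Kie57; KYBM13])**.** *If $f$ has a finite second moment, then*

$$R_n(f)=\sum_{j=1}^dV_n(f,e_j),\qquad \delta_n(f,\epsilon)=\inf_c\Pr(\|\bar\xi-c(D_n)\|>\epsilon),$$

*where $c$ ranges over measurable functions. For every $u$, the sequence $nV_n(f,u)$ is non-increasing.*

**Fact 3.2** ([Pré73; LV07; BM11])**.** *Log-concavity is preserved by products, linear images and independent sums. A centered log-concave variable of variance $\sigma^2$ has density at most $1/\sigma$ and fourth moment $O(\sigma^4)$. A log-concave density on $\mathbb R^d$ can be written as $f=\|f\|_\infty e^{-U}$, where $U\ge0$ is convex, has compact sublevel sets, and satisfies $\mathbb E_{\xi\sim f}U(\xi)\le d$.*

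**Definition 3.3.** *The pair $(f,u)$ is $(a,\Delta)$-Gaussian at $n$ if $|nV_n(f,u)-a|\le\Delta$ and, for some measurable $c$, the variable $\zeta=\langle u,\bar\xi\rangle-c(D_n)$ satisfies*

$$d_{\rm TV}\big(\mathrm{Law}(D_n,\zeta),\ \mathrm{Law}(D_n)\otimes\mathcal N(0,a/n)\big)\le\Delta .$$

### 3.1 The construction

---

**Algorithm 1** Sampling from the tree distribution

---

Input: frequencies $b_1,\dots,b_L>0$ and a noise level $\tau\le\frac12$ with $1/\tau$ an integer

1. Set $B=\tau^{-8}$. Take the complete $B$-ary tree with leaves at level $0$ and root at level $L$.
2. At each leaf $v$, draw $w_v\sim\mathcal N(0,1)$ and set $y_v=F_v=w_v$.
3. At each node $v$ of level $j\ge1$, set
$$F_v=B^{-1/2}\sum_{v'\text{ child of }v}\varphi_j(F_{v'}),\qquad \varphi_j(t)=\frac{\cos(\sqrt{b_j}\,t)-\alpha_j}{\sigma_j},$$
where $\alpha_j$ and $\sigma_j$ are the mean and standard deviation of $\cos(\sqrt{b_j}F_{v'})$.
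4. At each such node, set $y_v=F_v+\tau^2\Lambda_v+\tau G_v$, where $\Lambda_v$ has density $e^{-|t|}/2$ and $G_v\sim\mathcal N(0,1)$. All draws are independent.
5. Return $(y_v)_v$, which has dimension at most $2B^L$.

---

Every $F_v$ has mean $0$ and variance $1$. To describe the risk, define

$$\kappa_b(\rho)=\frac{\cosh(b\rho)-1}{\cosh b-1},\qquad \psi_{b,n}(r)=1-\kappa_b\Big(1-\frac rn\Big)-(n-1)\,\kappa_b\Big(\frac rn\Big),$$

and set $r_0(n)=1$ and $r_j(n)=\psi_{b_j,n}(r_{j-1}(n))$.

Fix a largest sample size $N$, and put

$$M_j=6(1+b_j)^2/b_j\ge24,\qquad Q=N\prod_{j=1}^LM_j .$$

We write $O_Q(z)$ for a quantity of absolute value at most $Q^Cz$, where $C$ is an absolute constant. Each of $N,L,b_j,1/b_j,M_j$ is at most $Q$. The main result of this section is the following.

**Proposition 3.4.** *There is an absolute constant $C$ with the following property. Let $\eta\in(0,\frac12)$ and $\tau\le(\eta/Q)^C$. Then the output of Algorithm 1 has a log-concave density $f$. For every $n\le N$, the pair $(f,e_{\rm root})$ is $(a,\eta)$-Gaussian at $n$ for some $a>0$ with $|a-r_L(n)|\le\eta$.*

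For the rest of this section we assume $\tau\le Q^{-C}$ with $C$ large. We need three elementary lemmas, proved in Appendix A.

**Lemma 3.5.** *Let $m(b)=b\coth(b/2)$, so that $b\le m(b)\le b+2$. On $[0,1]$, the map $\psi_{b,n}$ is non-decreasing and concave, takes values in $[0,1]$, and has $\psi_{b,n}(0)=0$ and $\psi_{b,n}'(0)=m(b)/n$. On $[0,2]$ it is $m(b)$-Lipschitz. Also, $\kappa_b(\rho)\le e^{-b(1-\rho)}$ for $\rho\in[0,1]$.*

**Lemma 3.6.** *Let $\sigma(b)^2=e^{-b}(\cosh b-1)$. For every level $j\ge1$:*

1. *$\alpha_j=e^{-b_j/2}+O_Q(\tau^4)$ and $\sigma_j=\sigma(b_j)+O_Q(\tau^4)$, where $\sigma(b_j)\ge1/Q$.*
2. *$|\varphi_j|$, $|\varphi_j'|$ and $|\varphi_j''|$ are at most $M_j$.*
3. *$|\mathbb Ee^{\mathrm itF_v}-e^{-t^2/2}|\le M_j|t|^3\tau^4$ for all $t$ and all nodes $v$ at level $j$.*

**Lemma 3.7.** *Suppose the laws of $(D,T)$ and $(D',T')$ are within total variation $\Delta$, where $T,T'$ are real and have fourth moments at most $M$. Then*
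$$|\mathbb E\operatorname{Var}(T\mid D)-\mathbb E\operatorname{Var}(T'\mid D')|\le5\sqrt{M\Delta}.$$

We first prove log-concavity.

**Lemma 3.8.** *The output of Algorithm 1 has a log-concave density.*

*Proof.* By Fact 3.2, we may omit the terms $\tau G_v$. Regard each $F_v$ as a function of the leaf vector $w$. Up to an additive constant, the negative log-density is then

$$\frac{\|w\|^2}2+\tau^{-2}\sum_v|y_v-F_v(w)|=\max_{s_v\in\{\pm1\}}\Big[\frac{\|w\|^2}2+\tau^{-2}\sum_vs_v\big(y_v-F_v(w)\big)\Big],$$

where the sums run over internal nodes. A maximum of convex functions is convex. It therefore suffices to show that $\|\sum_vs_v\nabla^2F_v\|_{\rm op}\le\tau^2$ for every choice of signs.

Let $P_j=M_1\cdots M_j$ and $P_0=1$. We claim that, at level $j$,

$$\|\nabla F_v\|\le P_j,\qquad\|\nabla^2F_v\|_{\rm op}\le\tau^4P_j^2 .$$

This holds at the leaves. The children of $v$ depend on disjoint sets of leaves, so

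$$\|\nabla F_v\|^2=B^{-1}\sum_{v'}\varphi_j'(F_{v'})^2\|\nabla F_{v'}\|^2\le P_j^2 .$$

For the same reason, $\nabla^2F_v$ is block diagonal, with blocks

$$\tau^4\big(\varphi_j''(F_{v'})\nabla F_{v'}\nabla F_{v'}^\top+\varphi_j'(F_{v'})\nabla^2F_{v'}\big).$$

Each block has norm at most $2\tau^4M_jP_{j-1}^2\le\tau^4P_j^2$, which proves the claim.

Distinct nodes at one level also depend on disjoint sets of leaves. Hence each level contributes at most $\tau^4Q^2$ to the norm of the signed sum. The total is at most $\tau^4Q^3\le\tau^2$. $\square$

### 3.2 The recursion for the risk

Fix $n\le N$, and run Algorithm 1 independently $n$ times. For a node $v$, let $Y_v\in\mathbb R^n$ collect the $n$ values of $y_v$, and let $F_{v,i}$ be the value of $F_v$ in run $i$. Let $\mathcal D_v$ consist of the differences between entries of $Y_{v'}$, for all $v'$ in the subtree rooted at $v$, including $v$. At the root this is equivalent to $D_n$.

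Define $\hat r_0=1$. For $j\ge1$ and any node $v'$ at level $j-1$, define

$$\hat r_j=\tau^2+\frac1n\,\mathbb E\operatorname{Var}\Big(\sum_{i=1}^n\varphi_j(F_{v',i})\ \Big|\ \mathcal D_{v'}\Big).\tag{1}$$

The sum has variance $n$, so $0<\hat r_j\le1+\tau^2$. We first show that the part of $Y_v$ left undetermined by the differences is nearly Gaussian. Write $\mathbf 1$ for the all-ones vector.

**Lemma 3.9.** *For every node $v$ at level $j$, we can write $Y_v=A_v+\zeta_v\mathbf 1$, where $A_v$ is a function of $\mathcal D_v$, $\mathbb E\zeta_v^4=O(1)$, and*

$$d_{\rm TV}\big(\mathrm{Law}(\mathcal D_v,\zeta_v),\ \mathrm{Law}(\mathcal D_v)\otimes\mathcal N(0,\hat r_j/n)\big)=O_Q(\tau).$$

*Proof.* At a leaf, take $\zeta_v$ to be the average of the entries of $Y_v$. Otherwise, label the children $1,\dots,B$, and let $\mathcal F=(\mathcal D_1,\dots,\mathcal D_B)$. Put

$$Z_l=(\varphi_j(F_{l,i}))_{i\le n},\qquad \tilde Z_l=Z_l-\mathbb E[Z_l\mid\mathcal D_l],\qquad \Gamma_l=\operatorname{Cov}(Z_l\mid\mathcal D_l),\qquad\Gamma=\mathbb E\Gamma_l .$$

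With $\Lambda,G\in\mathbb R^n$ denoting the perturbations at $v$,

$$W:=Y_v-\mathbb E[Y_v\mid\mathcal F]=B^{-1/2}\sum_l\tilde Z_l+\tau^2\Lambda+\tau G .$$

Given $\mathcal F$, the vectors $\tilde Z_l$ are independent and centered, with norm at most $2\sqrt nM_j$.

Let $h(\mathcal F,x)\in[0,1]$ be measurable, and set $H(x)=\mathbb E_Gh(\mathcal F,x+\tau G)$. Differentiating the Gaussian density shows that the directional derivatives of $H$ of order $p\le3$ are $O(\tau^{-p})$. Conditionally on $\mathcal F$, we make three changes to $\mathbb EH(B^{-1/2}\sum_l\tilde Z_l+\tau^2\Lambda)$.

1. Delete $\tau^2\Lambda$. The first-derivative bound gives an error $O_Q(\tau)$.
2. Replace the $\tilde Z_l$, one at a time, by independent $\mathcal N(0,\Gamma_l)$ vectors. The first two moments match, so Taylor's theorem gives a total error $O_Q(B\cdot B^{-3/2}\tau^{-3})=O_Q(\tau)$.
3. Replace the resulting covariance $\bar\Gamma=B^{-1}\sum_l\Gamma_l$ by $\Gamma$. Gaussian interpolation bounds the error by $\frac12\sup\|\nabla^2H\|_F\|\bar\Gamma-\Gamma\|_F$. The $\Gamma_l$ are i.i.d. with entries $O_Q(1)$, so its expectation is $O_Q(\tau^{-2}B^{-1/2})=O_Q(\tau)$.

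Since $h$ was arbitrary,

$$d_{\rm TV}\big(\mathrm{Law}(\mathcal F,W),\ \mathrm{Law}(\mathcal F)\otimes\mathcal N(0,\Gamma+\tau^2I)\big)=O_Q(\tau).\tag{2}$$

Let $\zeta_v$ be the average of the entries of $W$. Knowing $\mathcal D_v$ is equivalent to knowing $(\mathcal F,W-\zeta_v\mathbf 1)$, so $A_v=Y_v-\zeta_v\mathbf 1$ is a function of $\mathcal D_v$.

The matrix $\Gamma$ is invariant under permutations of the $n$ runs, so $\mathbf 1$ is an eigenvector. Under the product law in (2), $\zeta_v$ is therefore independent of $(\mathcal F,W-\zeta_v\mathbf 1)$, and is centered Gaussian with variance

$$\mathbf 1^\top(\Gamma+\tau^2I)\mathbf 1/n^2=\hat r_j/n .$$

Restoring the true marginal of $\mathcal D_v$ at most doubles the error in (2).

Finally, $\|\zeta_v\|_4\le2\|y_v\|_4=O(1)$, because $y_v$ is centered and log-concave with variance at most $2$. $\square$

**Lemma 3.10.** *For $j\ge1$, we have $\hat r_j=\psi_{b_j,n}(\hat r_{j-1})+O_Q(\sqrt\tau)$.*

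*Proof.* Fix a node at level $j-1$, and drop it from the notation. Write $b=b_j$ and $s=\hat r_{j-1}/n$. By (1),

$$\hat r_j=\tau^2+1-\frac1n\,\mathbb E\Big(\sum_i\mathbb E[\varphi_j(F_i)\mid\mathcal D]\Big)^2 .$$

Let $C_i=e^{-bs/2}\cos(\sqrt bA_i)$. This is the average of $\cos(\sqrt b(A_i+\zeta))$ over an independent $\zeta\sim\mathcal N(0,s)$. Since $\mathbb E|Y_i-F_i|=O(\tau)$, Lemma 3.9 gives

$$\mathbb E\big|\mathbb E[\cos(\sqrt bF_i)\mid\mathcal D]-C_i\big|=O_Q(\tau).$$

All these variables are bounded. By Lemma 3.6, it follows that $\mathbb EC_i=e^{-b/2}+O_Q(\tau)$ and

$$\hat r_j=1-\frac1{n\sigma(b)^2}\sum_{i,l}\big(\mathbb E[C_iC_l]-e^{-b}\big)+O_Q(\tau).\tag{3}$$

It remains to evaluate

$$\mathbb E[C_iC_l]=\tfrac12e^{-bs}\Big(\mathbb E\cos\big(\sqrt b(A_i-A_l)\big)+\mathbb E\cos\big(\sqrt b(A_i+A_l)\big)\Big).$$

The entries of $Y$ are independent. So for $t\in\mathbb R^n$ with $\|t\|\le2\sqrt b$, Lemmas 3.9 and 3.6 give

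$$e^{-s\langle t,\mathbf 1\rangle^2/2}\,\mathbb E\cos\langle t,A\rangle=\mathbb E\cos\langle t,Y\rangle+O_Q(\tau)=e^{-\|t\|^2/2}+O_Q(\tau).\tag{4}$$

For $t=\sqrt b(e_i-e_l)$, the prefactor in (4) is $1$. For $t=\sqrt b(e_i+e_l)$, let

$$E=\big|\mathbb E\cos\langle t,A\rangle-e^{2bs-\|t\|^2/2}\big| .$$

Then (4) says that $e^{-2bs}E=O_Q(\tau)$. By Cauchy–Schwarz, $4bs=s\langle t,\mathbf 1\rangle^2\le(1+\tau^2)\|t\|^2$, so $E\le1+e^{2b\tau^2}\le3$. Hence $(e^{-bs}E)^2\le3e^{-2bs}E=O_Q(\tau)$. We conclude that

$$\mathbb E[C_iC_l]=O_Q(\sqrt\tau)+\begin{cases}e^{-b}\cosh(b(1-s))&\text{if }i=l,\\ e^{-b}\cosh(bs)&\text{if }i\ne l.\end{cases}$$

Substituting in (3) gives $\hat r_j=1-\kappa_b(1-s)-(n-1)\kappa_b(s)+O_Q(\sqrt\tau)$. $\square$

*Proof of Proposition 3.4.* Log-concavity is Lemma 3.8. Both $\hat r_j$ and $r_j(n)$ lie in $[0,2]$, where $\psi_{b_j,n}$ is $M_j$-Lipschitz. By Lemma 3.10,

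$$|\hat r_L-r_L(n)|\le L\Big(\prod_jM_j\Big)O_Q(\sqrt\tau)=O_Q(\sqrt\tau).$$

Take $a=\hat r_L$. Lemma 3.9 at the root gives the total variation condition of Definition 3.3, with error $O_Q(\tau)$. Since $V_n(f,e_{\rm root})=\mathbb E\operatorname{Var}(\zeta_{\rm root}\mid D_n)$, Lemma 3.7 gives $|nV_n(f,e_{\rm root})-a|=O_Q(\sqrt\tau)$. All three errors are at most $\eta$ when $C$ is large. $\square$

## 4 Convex bodies with a prescribed risk

Section 4.1 chooses the frequencies so that $r_L(n)$ is close to a step function of $n$. Section 4.2 passes to convex bodies and proves Theorems 1.1 and 1.2.

### 4.1 Choosing the frequencies

We always have $r_L(1)=1$, since $\psi_{b,1}(1)=1$. Also, $r_L(n)$ is non-increasing in $n$. Indeed, by Proposition 3.4 it is the limit of $nV_n(f,e_{\rm root})$ as $\tau\to0$, and Fact 3.1 applies. So we only need to control two sample sizes.

**Lemma 4.1.** *Let $1\le k<k'\le2k$ be integers, let $g=(k'-k)/k$, and let $\eta\in(0,\frac12)$. There are frequencies $b_1,\dots,b_L$ such that $r_L(n)\in[1-\eta,1]$ for $n\le k$, and $r_L(n)\in[0,\eta]$ for $n\ge k'$. If $k\ge2$, we can take $L=\Theta(g^{-1}\log(2/(g\eta)))$ and $\prod_jM_j\le k^{O(L)}$.*

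*Proof.* Suppose first that $k\ge2$. The function $m$ is continuous, tends to $2$ as $b\to0$, and is unbounded. Choose $b$ with $m(b)=(k+k')/2\ge5/2$, so that $\frac12\le b\le2k$. Use this frequency at the first $L-1$ levels.

At $n=k'$, concavity gives $\psi_{b,k'}(r)\le m(b)r/k'\le(1-g/4)r$. Therefore

$$r_{L-1}(k')\le e^{-g(L-1)/4}.$$

At $n=k$, the slope at zero is $1+g/2$. We have $\kappa_b''(\rho)=b^2\cosh(b\rho)/(\cosh b-1)$. Thus $\kappa_b''(1)\le b^2+2$, and $\kappa_b''(\frac12)$ is bounded uniformly in $b>0$. On $[0,1]$ this gives

$$|\psi_{b,k}''|\le\frac{\kappa_b''(1)+k\,\kappa_b''(\frac12)}{k^2}\le C_0$$

for an absolute constant $C_0\ge1$. Put $r_*=g/C_0$. By Taylor's theorem,

$$\psi_{b,k}(r_*)\ge r_*(1+g/2-C_0r_*/2)=r_* .$$

Since $\psi_{b,k}$ is non-decreasing and $r_0=1$, we get $r_{L-1}(k)\ge r_*$.

The last level amplifies this separation. Set $b_L=(2k/r_*)\log(2/\eta)$. By Lemma 3.5,

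$$r_L(k)\ge1-e^{-b_Lr_*/k}-(k-1)e^{-b_L/2}=1-(\eta/2)^2-(k-1)(\eta/2)^k\ge1-\eta,$$

while

$$r_L(k')\le\frac{b_L+2}{k'}\,e^{-g(L-1)/4}=O\big(g^{-1}\log(2/\eta)\big)\,e^{-g(L-1)/4}.$$

This is at most $\eta$ for $L=\lceil Cg^{-1}\log(2/(g\eta))\rceil$ with $C$ large. Finally, $M_j=O(k)$ for $j<L$ and $M_L=O(kL)$.

Now let $k=1$ and $k'=2$, and use $b=\eta/2$ at every level. From $\cosh b-1\le\frac12b^2(1+b^2)$ we get $\kappa_b(\rho)\ge(1-b^2)\rho^2$. Hence, on $[0,1]$,

$$\psi_{b,2}(r)\le r-r^2/2+\eta^2/4 .$$

Each step lowers $r$ by at least $\eta^2/4$ while $r\ge\eta$. By monotonicity, $[0,\eta]$ is mapped into itself. So $L=\lceil4/\eta^2\rceil$ suffices. $\square$

### 4.2 From log-concave distributions to convex bodies

**Proposition 4.2.** *Let $f$ be a log-concave density on $\mathbb R^d$, and let $u\neq0$ satisfy $\operatorname{Var}\langle u,\xi\rangle\le2$. Suppose that $(f,u)$ is $(a_n,\Delta)$-Gaussian at every $n\le N$, with $a_n>0$. For every $\eta\in(0,\frac12)$, there is a convex body $K$ of dimension at most $(Nd/\eta)^{O(1)}$ such that, for all $n\le N$ and $\epsilon>0$,*

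$$|nR_n(K)-a_n|\le\Delta+\eta,\qquad\Big|\delta_n(K,\epsilon)-\Pr\big(|\mathcal N(0,a_n/n)|>\epsilon\big)\Big|\le\Delta+\eta .$$

The proof is in Appendix B. Above each point $x$ we place a high-dimensional cube whose volume is nearly proportional to $f(x)$. The side lengths vary so little that the differences between the new coordinates reveal almost nothing about $x$.

*Proof of Theorem 1.1.* By scaling, assume that $a_1=1$. Set $a_{N+1}=0$ and $p_k=a_k-a_{k+1}\ge0$, so that $\sum_{k=n}^Np_k=a_n$. Fix a small $\eta'>0$.

For each $k\le N$, apply Lemma 4.1 with $k'=k+1$ and then Proposition 3.4, both with tolerance $\eta'$. This gives a log-concave $f_k$ and a coordinate vector $u_k$ such that $(f_k,u_k)$ is $(a_{k,n},\eta')$-Gaussian at every $n\le N$, with

$$\big|a_{k,n}-\mathbb 1[n\le k]\big|\le2\eta' .$$

Let $f=f_1\otimes\dots\otimes f_N$ and $u=(\sqrt{p_1}\,u_1,\dots,\sqrt{p_N}\,u_N)$. The factors are independent, so conditional variances add and total variation errors at most add. Thus $(f,u)$ is $(\hat a_n,N\eta')$-Gaussian at $n$, where

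$$\hat a_n=\sum_kp_ka_{k,n}>0,\qquad|\hat a_n-a_n|\le2\eta' .$$

Each root coordinate has variance at most $2$, so $\operatorname{Var}\langle u,\xi\rangle\le2$. Apply Proposition 4.2 with tolerance $\eta'$. Since $a_n\ge a_N>0$, the total variation between $\mathcal N(0,\hat a_n/n)$ and $\mathcal N(0,a_n/n)$ tends to zero with $\eta'$. Both bounds follow once $\eta'$ is small enough.

For the last claim, Fact 3.1 places every vector $(nR_n)_{n\le N}$ in the stated closed cone, and the positive sequences are dense in that cone. $\square$

*Proof of Theorem 1.2.* Take $N=k'$. Apply Lemma 4.1, Proposition 3.4 and Proposition 4.2, each with tolerance $\eta/10$. The resulting body satisfies $|nR_n(K)-r_L(n)|\le0.3\eta$ for $n\le k'$. Therefore

$$|R_1(K)-1|\le0.3\eta,\qquad kR_k(K)\ge1-0.4\eta,\qquad k'R_{k'}(K)\le0.4\eta .$$

Rescale $K$ so that $R_1(K)=1$. Then $kR_k(K)\ge1-\eta$ and $k'R_{k'}(K)\le\eta$. Fact 3.1 extends these bounds to all $n\le k$ and all $n\ge k'$.

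For the dimension, both $Q$ and $1/\eta$ are at most $k^{O(L)}$, so we can take $1/\tau=k^{O(L)}$. The tree has at most $2\tau^{-8L}=k^{O(L^2)}$ nodes, and Proposition 4.2 preserves a bound of this form. $\square$

## 5 Necessity of high dimension

Both parts of Theorem 1.3 follow by contracting the samples slightly and applying log-concavity.

*Proof of Theorem 1.3, first inequality.* Write $f=\|f\|_\infty e^{-U}$. Fix a coordinate $j$, and let $\sigma^2$ be its variance. By Fact 3.2 and Markov's inequality, the compact set $S=\{U\le2d\}$ has probability at least $\frac12$. The $j$th marginal has density at most $1/\sigma$, so there are $p,q\in S$ with $p_j-q_j\ge\sigma/2$.

Let $\lambda=1/(6dn)$. For every $x$,

$$f((1-\lambda)x+\lambda p)\ge f(x)^{1-\lambda}f(p)^\lambda\ge e^{-2d\lambda}f(x),$$

and the same holds for $q$. So the densities $f(\cdot+\lambda p)$ and $f(\cdot+\lambda q)$ dominate a common function of integral $e^{-2d\lambda}(1-\lambda)^d\ge1-3d\lambda$. Their $n$-fold products are within total variation $\frac12$.

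The two shifts differ by at least $\lambda\sigma/2$ in coordinate $j$. By Le Cam's two-point bound, every estimator of that coordinate has worst-case mean squared error at least $\frac14(\lambda\sigma/4)^2=\sigma^2/(48dn)^2$. The estimator $\bar x-\mathbb E[\bar\xi\mid D_n]$ has constant mean squared error $V_n(f,e_j)$ in that coordinate. Summing over $j$ proves the claim. $\square$

*Proof of Theorem 1.3, second inequality.* Let $h$ denote differential entropy, and put $H_n=h(\xi_1\mid D_n)=nh(f)-h(D_n)$, with $H_1=h(f)$. We first show that

$$H_n\ge h(f)-d\log(en).\tag{5}$$

Let $n\ge2$ and $\lambda=1/n$. With the convention $z_1=0$, the density of $D_n$ is $p(z)=\int\prod_if(z_i+t)\,dt$. For any $t_0$, substituting $t=(1-\lambda)t_0+\lambda y$ gives

$$p((1-\lambda)z)=\lambda^d\int\prod_if\big((1-\lambda)(z_i+t_0)+\lambda y\big)\,dy\ \ge\ n^{-d}\prod_if(z_i+t_0)^{1-\lambda}.$$

The function $\tilde p(z)=(1-\lambda)^{(n-1)d}p((1-\lambda)z)$ is a probability density, and $(1-\lambda)^{n-1}\ge1/e$. Taking $z=D_n$ and $t_0=\xi_1$, we obtain

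$$h(D_n)\le-\mathbb E\log\tilde p(D_n)\le d\log(en)+(n-1)h(f),$$

which is (5).

Now consider the conditional mutual information

$$I_n=I(\xi_1;\xi_{n+1}-\xi_1\mid D_n)=H_n-H_{n+1}=h(\xi_{n+1}-\xi_1\mid D_n)-h(f).$$

The last expression is non-increasing in $n$, because the samples are exchangeable and conditioning reduces entropy. Hence $nI_n\le H_1-H_{n+1}\le d\log(e(n+1))$.

By Pinsker's inequality, the law of $(\xi_1,D_{n+1})$ changes by at most $\sqrt{I_n/2}$ in total variation if the last difference is resampled given only $D_n$. An estimator with $n$ samples can perform this resampling itself. So every rule $x_1-c(D_{n+1})$ yields an $n$-sample estimator whose failure probability is larger by at most $\sqrt{I_n/2}$, for every $\mu$. By Fact 3.1, the infimum of the failure probability over such rules is $\delta_{n+1}(f,\epsilon)$. $\square$

## A Missing details from Section 3

*Proof of Lemma 3.5.* The function $\kappa=\kappa_b$ is non-negative and convex, with $\kappa(0)=\kappa'(0)=0$, $\kappa(1)=1$ and $\kappa'(1)=m(b)$. So $\psi_{b,n}$ is concave, is at most $1$, and vanishes at $0$. Its derivative is

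$$\psi_{b,n}'(r)=\frac1n\Big(\kappa'(1-r/n)-(n-1)\kappa'(r/n)\Big).$$

This gives the slope at zero. It also gives the Lipschitz bound, since $|\kappa'|\le m(b)$ on $[-1,1]$ and the second term is absent when $n=1$.

On $[0,\infty)$, the function $\kappa'$ is increasing and convex, and vanishes at zero. For $r\in[0,1]$ we therefore have $\kappa'(1-r/n)\ge\kappa'((n-1)r/n)\ge(n-1)\kappa'(r/n)$, which proves monotonicity. Finally, $\kappa(\rho)=\sinh^2(b\rho/2)/\sinh^2(b/2)\le e^{-b(1-\rho)}$ on $[0,1]$. $\square$

*Proof of Lemma 3.6.* We use induction on $j$. At level $0$, the characteristic function is exactly Gaussian. Write $b=b_j$. For a standard Gaussian $G$, the variable $\cos(\sqrt bG)$ has mean $e^{-b/2}$ and standard deviation

$$\sigma(b)=\frac{1-e^{-b}}{\sqrt2}\ge\frac b{\sqrt2(1+b)}\ge\frac1Q .$$

Part 3 at level $j-1$, applied with $t=\sqrt b$ and $t=2\sqrt b$, gives part 1. In particular $\sigma_j\ge b/(3(1+b))$, which gives part 2.

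The variable $Z=\varphi_j(F_{v'})$ has mean $0$, variance $1$ and $\mathbb E|Z|^3\le M_j$. By Taylor's theorem,

$$\big|\mathbb Ee^{\mathrm itZ/\sqrt B}-\mathbb Ee^{\mathrm itG/\sqrt B}\big|\le M_j|t|^3B^{-3/2}.$$

Taking $B$th powers multiplies this error by at most $B$, which proves part 3. Each step uses only the explicit bound in part 3 and $M_{j-1}\le Q$, so the implicit constants do not depend on $j$. $\square$

*Proof of Lemma 3.7.* Couple the pairs so that they differ with probability at most $\Delta$. Let $c(D)$ be $\mathbb E[T\mid D]$ clipped to $[-t,t]$. Then

$$\mathbb E(T-c(D))^2\le\mathbb E\operatorname{Var}(T\mid D)+M/t^2 .$$

By Cauchy–Schwarz, the event that the pairs differ contributes at most $2\sqrt{M\Delta}+2t^2\Delta$ to $\mathbb E(T'-c(D'))^2$. Taking $t^2=\sqrt{M/\Delta}$ gives one direction of the inequality. The other follows by symmetry. $\square$

## B Missing details from Section 4

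*Proof of Proposition 4.2.* Translate $f$ to have mean zero, and write $f=\|f\|_\infty e^{-U}$. Let $q=\lceil(Nd/\eta)^C\rceil$ for a large absolute constant $C$. Define the convex body

$$K_0=\{(x,z)\in\mathbb R^d\times\mathbb R^q:\ \|z\|_\infty\le1-U(x)/q\}.$$

Let $(\xi',z)$ be uniform on $K_0$. The density $f'$ of $\xi'$ is proportional to $(1-U/q)_+^q$. Given $\xi'$, the coordinates of $z$ are independent and uniform on $[-\rho,\rho]$, where $\rho=1-U(\xi')/q$.

**The marginal is close to $f$.** For $0\le t\le q$ we have $e^{-t}(1-t^2/q)\le(1-t/q)^q\le e^{-t}$. Also, $\Pr_f(U>q^{1/4})\le dq^{-1/4}$ by Fact 3.2. So $f'$ is obtained from $f$ by rejection sampling, with rejection probability at most $2dq^{-1/4}$. It follows that $d_{\rm TV}(f,f')\le2dq^{-1/4}$ and $f'\le2f$.

**The new differences are almost uninformative.** Fix $n\le N$. Condition on points $\xi'_1,\dots,\xi'_n$ with $U(\xi_i')\le q^{1/4}$, so that $\rho_i\in[1-\gamma,1]$ with $\gamma=q^{-3/4}$. There is nothing to prove if $n=1$, so let $n\ge2$.

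Consider one of the $q$ new coordinates. The differences $t_i=z_i-z_1$ in this coordinate have density

$$p_\rho(t)=\frac{\ell_\rho(t)}{\prod_i2\rho_i},\qquad\ell_\rho(t)=\text{length of }\bigcap_i[-\rho_i-t_i,\ \rho_i-t_i].$$

Write $p_1,\ell_1$ for the case in which every $\rho_i$ equals $1$. Then $\ell_1-2\gamma\le\ell_\rho\le\ell_1$. Under $p_1$, the ratio $X=\ell_\rho/\ell_1$ lies in $[0,1]$ and has mean $\prod_i\rho_i\ge\frac12$. Hence

$$\Big(\int\sqrt{p_\rho p_1}\Big)^2=\frac{(\mathbb E\sqrt X)^2}{\mathbb EX}=1-\frac{\operatorname{Var}\sqrt X}{\mathbb EX}\ge1-2\,\mathbb E(1-X)^2 .$$

Under $p_1$, the variable $\ell_1/2$ is distributed as one minus the range of $n$ uniform points in $[0,1]$. It is at most $s$ only if one point is within $s$ of $0$ and another is within $s$ of $1$. This has probability at most $n^2s^2$. Since $1-X\le\min(1,2\gamma/\ell_1)$,

$$\mathbb E(1-X)^2\le\int_0^12s\min(1,n^2\gamma^2/s^2)\,ds=O(n^2\gamma^2\log q).$$

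The affinity $\int\sqrt{p_\rho p_1}$ multiplies over the $q$ independent coordinates, and total variation is at most $\sqrt{1-\text{affinity}^2}$. So the conditional law of all the new differences is within $O(nq^{-1/4}\sqrt{\log q})$ of the fixed law $p_1^{\otimes q}$.

Combining the two steps, the joint law of $(\xi'_1,\dots,\xi'_n)$ and the new differences is within

$$\Delta_0=O\big(Nd\,q^{-1/4}\sqrt{\log q}\big)$$

of $f^{\otimes n}\otimes p_1^{\otimes q}$. Under the latter law, the new differences are independent of everything else. The fourth moment of $\langle u,\cdot\rangle$ is $O(1)$ under $f$ by Fact 3.2, and hence also under $f'$. By Lemma 3.7 and the triangle inequality, the uniform density on $K_0$, with the vector $(u,0)$, is $(a_n,\Delta+O(N\sqrt{\Delta_0}))$-Gaussian at $n$. For $C$ large, the error is at most $\Delta'=\Delta+\eta/2$.

**Shrinking the other directions.** Take an invertible matrix with first row $(u,0)$, and multiply its other rows by $\lambda>0$. Let $K$ be the image of $K_0$, and now let $\bar\xi$ and $D_n$ refer to $K$. An invertible linear map preserves the information in the differences, so the first coordinate is $(a_n,\Delta')$-Gaussian at every $n\le N$.

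The other coordinates contribute a multiple of $\lambda^2$ to $R_n(K)$. This proves the bound on $nR_n(K)$ for small $\lambda$.

For the failure probability, let $\pi=\Pr(|\mathcal N(0,a_n/n)|>\epsilon)$, and let $\zeta$ be as in Definition 3.3. For any function $c$, the first coordinate of $\bar\xi-c(D_n)$ equals $\zeta$ minus a function of $D_n$. Among intervals of a given length, the centered one has the largest Gaussian probability. By Fact 3.1,

$$\delta_n(K,\epsilon)\ge\pi-\Delta' .$$

Conversely, choose $c$ so that this first coordinate equals $\zeta$, and let the other coordinates of $c$ be zero. Write $\bar\xi^\perp$ for the remaining coordinates of $\bar\xi$. For any $\beta>0$,

$$\delta_n(K,\epsilon)\le\Pr(|\zeta|>\epsilon-\beta)+\Pr(\|\bar\xi^\perp\|>\beta)\le\pi+\Delta'+\beta\sqrt{n/a_n}+\Pr(\|\bar\xi^\perp\|>\beta).$$

Choose $\beta$, and then $\lambda$, so that the last two terms sum to at most $\eta/2$ for every $n\le N$. These choices do not depend on $\epsilon$, and do not change the dimension $d+q$. $\square$
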